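# Test sets of additive classes of discrete convex functions: a classification and its use in a fleet mix problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider classes of functions of integer variables which contain the affine functions and are closed under sums, translations, and renaming or adding variables. We assume that either all members are real valued and convex in each variable, or the class contains $|x_1-x_2|$. We classify these classes by the smallest set of moves for which local optimality on a rectangle implies global optimality. In dimension $n$ this set has $2n$ elements, or $\Theta(b^n)$ elements for an integer $b\ge2$, or superexponentially many. An exponential bound holds exactly when, for some $k$, every member becomes directed discrete midpoint convex once each variable is split into $k$ nearly equal parts. A bound $o(3^n)$ holds exactly when every member is L$^\natural$-convex. For classes generated by finitely many real valued piecewise linear convex functions with rational slopes, the length of the longest necessary move is bounded, $\Theta(n)$ or $2^{\Theta(n)}$. A fleet mix problem with batch costs illustrates the classes with $k>1$.

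**Keywords** Discrete convexity, test sets, local and global optimality, fleet mix.
**AMS - 2020 Math. Subj. Class.** 90C10, 90C27, 52A41.

## 1 Introduction

The objective function of an integer model is usually a sum of many terms, each involving some of the variables. A notion of discrete convexity is therefore most useful when it can be checked term by term and still provides a local test for global optimality.

Cambini and Riccardi [1] proposed a notion with increasing marginal increments which is preserved by sums. They observed that its local minima need not be global, and began to look for further conditions that would repair this. Such conditions are now known: L$^\natural$-convexity [12] requires about $2^{n+1}$ moves to be tested, and directed discrete midpoint (DDM) convexity [15] about $3^n$. These results start from a class and derive its test. They do not say which other classes and tests are possible.

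This paper answers that question for neighbourhoods of any shape and size. We consider classes which contain the affine functions and are closed under sums, translations, and renaming or adding variables. We require either that the members are real valued with increasing marginal increments in each variable, or that the class contains $|x_1-x_2|$. In the second case no convexity is assumed and the value $+\infty$ is allowed. Theorem 3.1 shows that every such class falls in exactly one row of the following table, where $k$ is a positive integer. Each row has a largest class.

| Type | Largest class of that type | Size of the smallest test set |
|---|---|---|
| separable | real valued separable convex functions | $2n$ |
| $[0,k]$ | L$^\natural$-convex after splitting each variable in $k$ parts | $\Theta((k+1)^n)$ |
| $[-k,k]$ | DDM-convex after the same splitting | $\Theta((2k+1)^n)$ |
| $[0,\infty)$ | submodular functions | superexponential or infinite |
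| $\mathbb Z$ | all functions | superexponential or infinite |

Under these assumptions, then, a test of exponential size forces one of the known convexities, up to a change of variables.

We then study the last two rows. If the class is generated by functions of boundedly many variables, the radius of the test grows at least linearly in $n$. For finitely many real valued piecewise linear convex generators with rational slopes, it grows either linearly or exponentially, according to an explicit criterion. The last section treats minimization and a fleet mix model.

The classification concerns classes defined in all dimensions at once, and tests whose moves do not depend on the individual function.

## 2 Additive classes of discrete functions

Functions take values in $\mathbb R\cup\{+\infty\}$. The domain of a function is the set, possibly empty, where it is finite. We write $\|\cdot\|$ for the maximum norm, $e^i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. As in [1], $\mathrm{ret}(x,y)$ is the set of integer points lying coordinatewise between $x$ and $y$. Such a set is called a *rectangle*.

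### 2.1 A brief overview

Favati and Tardella [6] introduced integrally convex functions. Their local minima in the unit cube neighbourhood are global, but the class is not closed under sums. Two subclasses are closed under sums and will be needed here.

**Definition 2.1** A function $f$ on $\mathbb Z^n$ is *L$^\natural$-convex* [12] if, for all $x,y$ and all integers $\alpha\ge0$,
$$f(x)+f(y)\ge f\big(y\wedge(x+\alpha\mathbf 1)\big)+f\big(x\vee(y-\alpha\mathbf 1)\big).$$
It is *submodular* if this holds for $\alpha=0$. It is *DDM-convex* [15] if, for all $x,y$,
$$f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x)),$$
where $\mu(x,y)$ is $(x+y)/2$ with each coordinate rounded towards $x$.

A special case of the parallelogram inequality of Tamura and Tsurumi [15, Theorem 4.6] reads as follows.

**Proposition 2.1** *If $f$ is DDM-convex and $t$ is the vector of signs of $y-x$, then $f(x)+f(y)\ge f(x+t)+f(y-t)$.*

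Ui [16] associates a convexity notion with an arbitrary neighbourhood. Kiselman and Samieinia [8] study classes defined by second differences. Test sets go back to Graver [7], and were obtained for sums of convex functions of linear forms by Murota, Saito and Weismantel [13]. Danilov and Koshevoy [5] classify theories of discrete convexity from a different starting point, namely integrality of intersections and of Minkowski sums.

Several ideas used below come from elsewhere. Building functions by summing copies on auxiliary variables is standard for valued constraint problems [3, 9]. Recovering an inequality from the behaviour of minimizers under all linear perturbations is a theme of monotone comparative statics [10]. Inequalities similar to (2.1) below characterize contractive nonlinear semigroups [2].

### 2.2 Additive classes and interval convexity

**Definition 2.2** An *additive class* $\mathcal C$ is a sequence of sets $\mathcal C_n$ of functions on $\mathbb Z^n$, $n\ge1$, such that:

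1. $\mathcal C_n$ contains the affine functions and is closed under addition;
2. if $f\in\mathcal C_n$ and $a\in\mathbb Z^n$, then $x\mapsto f(x+a)$ is in $\mathcal C_n$;
3. if $f\in\mathcal C_m$ and $i_1,\dots,i_m\le n$ are distinct, then $x\mapsto f(x_{i_1},\dots,x_{i_m})$ is in $\mathcal C_n$.

It is *admissible* if at least one of the following holds:

- **(A)** every member is real valued and convex in each variable separately;
- **(B)** the function $|x_1-x_2|$ is a member.

The class *generated* by some functions is the smallest additive class containing them. Its members are sums of an affine function and of translated copies of the generators.

The discrete convex functions of [1] on $\mathbb Z^n$ form an admissible class, and so does each of its additive subclasses. The globally discrete midpoint convex functions of [11] do not form an additive class, since they are not closed under adding a variable.

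The classes that will emerge from the classification are the following. An *interval* is a set of consecutive integers containing $0$, possibly unbounded. For an interval $I$, let $\pi_I(d)$ be obtained by replacing each entry of $d$ with the nearest element of $I$.

**Definition 2.3** A function $f$ is *$I$-convex* if, for all $x,y$,
$$f(x)+f(y)\ge f(x+t)+f(y-t),\qquad\text{where } t=\pi_I(y-x).\tag{2.1}$$
The class of these functions is denoted by $\mathcal K(I)$. The *standard* intervals are $[0,k]$ and $[-k,k]$ for $k\ge1$, together with $[0,\infty)$ and $\mathbb Z$.

**Remark 2.1** Clearly $\mathcal K(I)$ is additive and contains the indicator functions of rectangles. Exchanging $x$ and $y$ gives $\mathcal K(-I)=\mathcal K(I)$. The class $\mathcal K([0,\infty))$ consists of the submodular functions, and $\mathcal K(\mathbb Z)$ of all functions.

If $t=\pi_I(d)$, then $t_1$ lies between $0$ and $d_1$, and $t_1-t_2$ lies between $0$ and $d_1-d_2$. Hence $\psi(x_1)$ and $\psi(x_1-x_2)$ are $I$-convex for every convex $\psi$. In particular $\mathcal K(I)$ is admissible. If $I=-I$, then $\psi(x_1+x_2)$ is $I$-convex as well.

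For real valued functions, (2.1) is a monotonicity property of marginal increments.

**Theorem 2.1** *A real valued function $f$ is $I$-convex if and only if*
$$f(x+t+\sigma e^i)-f(x+t)\ \ge\ f(x+\sigma e^i)-f(x)\tag{2.2}$$
*for all $x\in\mathbb Z^n$, $t\in I^n$, $i$ and $\sigma=\pm1$ with $t_i+\sigma\notin I$.*

*Proof* Inequality (2.2) is (2.1) for $y=x+t+\sigma e^i$. Conversely, let $t=\pi_I(y-x)$. One can go from $x$ to $y-t$ by steps $\sigma e^i$ with $t_i+\sigma\notin I$. By (2.2), the function $w\mapsto f(w+t)-f(w)$ does not decrease along these steps. Hence $f(y)-f(y-t)\ge f(x+t)-f(x)$. □

**Lemma 2.1** *Let $f$ be both $I$-convex and $J$-convex. Then $f$ is $(I+J)$-convex. Moreover, if $d=y-x$ and $q=\pi_J(d-\pi_I(d))$, then $f(x)+f(y)\ge f(x+q)+f(y-q)$.*

*Proof* We may assume that $x=0$ and that $f(0)$ and $f(d)$ are finite. Put $p=\pi_I(d)$ and $s=d-p-q$. Each entry of $q$ and of $s$ is zero or has the sign of the corresponding entry of $d-p$. Therefore $\pi_I(p+s)=\pi_I(p+q)=p$, and
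$$f(0)+f(p+s)\ge f(p)+f(s),\qquad f(0)+f(p+q)\ge f(p)+f(q).$$
The value $f(p)$ is finite by $I$-convexity. By $J$-convexity,
$$f(p)+f(d)\ge f(p+q)+f(p+s),$$
so all these values are finite. Adding this inequality to each of the previous two gives
$$f(0)+f(d)\ge f(p+q)+f(s),\qquad f(0)+f(d)\ge f(q)+f(p+s).$$
Since $p+q=\pi_{I+J}(d)$, both claims follow. □

In particular, if $k$ divides $l$, then
$$\mathcal K([0,k])\subseteq\mathcal K([0,l])\subseteq\mathcal K([0,\infty)),\qquad \mathcal K([0,k])\subseteq\mathcal K([-k,k])\subseteq\mathcal K([-l,l]).\tag{2.3}$$

We now relate these classes to those of Definition 2.1.

**Definition 2.4** For $a\in\mathbb Z$ let
$$\eta(a)=\big(\lfloor a/k\rfloor,\lfloor (a+1)/k\rfloor,\dots,\lfloor (a+k-1)/k\rfloor\big).$$
These $k$ integers add up to $a$. Apply $\eta$ to each coordinate of $x\in\mathbb Z^n$. The *$k$-splitting* of $f$ is the function on $\mathbb Z^{kn}$ which equals $f(x)$ at $\eta(x)$ and $+\infty$ outside the image of $\eta$.

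**Theorem 2.2** *A function is $[0,k]$-convex if and only if its $k$-splitting is L$^\natural$-convex. It is $[-k,k]$-convex if and only if its $k$-splitting is DDM-convex.*

*Proof* *(Case $k=1$)* L$^\natural$-convexity means $(-\infty,\alpha]$-convexity for all $\alpha\ge0$. By Lemma 2.1, a $[0,1]$-convex function is $[-j,\alpha]$-convex for all $j,\alpha\ge0$, hence L$^\natural$-convex. The converse is the second claim of Lemma 2.1 with $I=(-\infty,0]$ and $J=(-\infty,1]$, since then $q=\pi_{[0,1]}(d)$.

A DDM-convex function is $[-1,1]$-convex by Proposition 2.1. Conversely, let $f$ be $[-1,1]$-convex and let $\|y-x\|=l+1\ge2$. Move $x$ and $y$ one unit towards each other in the coordinates where they differ by $l+1$. By $[-l,l]$-convexity, this does not increase $f(x)+f(y)$. Repeating the operation leads to the pair $\mu(x,y),\mu(y,x)$.

*(General case)* Let $(I,I')$ be $([0,1],[0,k])$ or $([-1,1],[-k,k])$. For integers $a,b$ put $t=\pi_{I'}(b-a)$ and $\tau=\pi_I(\eta(b)-\eta(a))$. We claim that
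$$\eta(a)+\tau=\eta(a+t),\qquad \eta(b)-\tau=\eta(b-t).$$
Indeed, $\eta$ is nondecreasing and $\eta(a+k)=\eta(a)+\mathbf 1$. If $b-a\in I'$, it follows that $t=b-a$ and $\tau=\eta(b)-\eta(a)$. Otherwise $t=\sigma k$ and $\tau=\sigma\mathbf 1$ for some $\sigma\in\{-1,0,1\}$. The claim holds in both cases. So (2.1) for $f$ and $I'$ is the same condition as (2.1) for the splitting and $I$. □

The divisibility condition in (2.3) is necessary, even for restrictions of convex functions.

**Example 2.1** Let $\phi(s)=s+\frac1{10}\sin^2(\pi s/k)$ and
$$f_k(x_1,x_2)=|x_1-\phi(x_2)|+x_2^2 .$$
Since $|\phi''|\le2$, this is the maximum of two convex functions on $\mathbb R^2$. It is submodular because $\phi$ is increasing, and this gives (2.2) for $I=[0,k]$ and $\sigma=-1$. For $\sigma=1$, submodularity reduces (2.2) to the case $t=(k,k)$. That case holds because $f_k(x+k\mathbf 1)-f_k(x)=2kx_2+k^2$ is nondecreasing. Thus $f_k$ is $[0,k]$-convex.

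On the other hand, $f_k(l+1,l)-f_k(l,l)=1-\frac15\sin^2(\pi l/k)$. Comparing with $l=0$ shows that $f_k$ is $[-l,l]$-convex only if $k$ divides $l$.

## 3 Local and global optimality

In this section $\mathcal C$ is an additive class. We first identify its smallest test set. We then show that a member which violates (2.1) can be used to turn necessary moves into longer ones.

### 3.1 Definitions and preliminary results

**Definition 3.1** A set $D\subseteq\mathbb Z^n\setminus\{0\}$ is a *test set* for $\mathcal C_n$ if the following holds for every $f\in\mathcal C_n$, every rectangle $X$ and every $x\in X$ with $f(x)$ finite: if $f(x)\le f(x+d)$ for all $d\in D$ with $x+d\in X$, then $x$ minimizes $f$ on $X$.

**Definition 3.2** A vector $d\in\mathbb Z^n\setminus\{0\}$ is *essential* if some $F\in\mathcal C_n$, called a *witness*, vanishes at $0$ and $d$ and is positive on the rest of $\mathrm{ret}(0,d)$. The set of essential vectors is denoted by $\mathcal E_n$. The *radius* of the class is $\rho(n)=\sup\{\|d\|:d\in\mathcal E_n\}$.

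By Definition 2.2, essential vectors remain essential when they are multiplied by $-1$, permuted or padded with zeros. In particular $\rho$ is nondecreasing.

**Proposition 3.1** *A set $D$ is a test set for $\mathcal C_n$ if and only if $\mathcal E_n\subseteq D$.*

*Proof* On $\mathrm{ret}(0,d)$ the norm $\|z\|_1$ agrees with a linear function. If $F$ is a witness for $d$ and $\varepsilon>0$ is small, then $d$ is the only point of $\mathrm{ret}(0,d)$ where $F(z)-\varepsilon\|z\|_1$ is negative. So $d$ belongs to every test set.

Conversely, suppose that $f(x)$ is finite and $x$ does not minimize $f$ on $X$. Choose $x+d\in X$ with $f(x+d)<f(x)$ and $\|d\|_1$ minimal. Put $\lambda=(f(x)-f(x+d))/\|d\|_1>0$. Then $f(x+z)-f(x)+\lambda\|z\|_1$ agrees on $\mathrm{ret}(0,d)$ with a witness for $d$. □

**Proposition 3.2** *If $I$ is standard and $\mathcal C=\mathcal K(I)$, then $\mathcal E_n=\big(I^n\cup(-I)^n\big)\setminus\{0\}$.*

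*Proof* Let $d$ be essential. Changing its sign, assume that it has a positive entry. Then $t=\pi_I(d)$ is a nonzero point of $\mathrm{ret}(0,d)$. A witness satisfies $0\ge F(t)+F(d-t)$, so $t=d$ and $d\in I^n$.

Conversely, let $0\ne d\in I^n$. Then $\pi_I(d)=d$, and $\pi_I(-d)$ is $-d$ or $0$. So the indicator function of $\{0,d\}$ is $I$-convex, and it is a witness. □

The next definition describes how an optimal choice of some variables reacts to a change in the others.

**Definition 3.3** A vector $r\in\mathbb Z^p$ is a *response* to $t\in\mathbb Z^m$ if there is $G\in\mathcal C_{m+p}$ such that, on $\mathrm{ret}(0,r)$, the point $0$ is the only minimizer of $G(0,\cdot)$, the point $r$ is the only minimizer of $G(t,\cdot)$, and both minima are finite.

**Lemma 3.1**

*(i) Let $G\in\mathcal C_{m+p}$, and suppose that $G(w,\cdot)$ and $G(w+t,\cdot)$ have finite minima on a rectangle $Y$. Then they have minimizers $z^0$ and $z^1$ on $Y$ such that $z^1-z^0$ is a response to $t$.*

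*(ii) If $r$ is a response to $t$, then $-r$ is a response to $-t$.*

*(iii) If $(u,t)$ is essential and $r$ is a response to $t$, then $(u,t,r)$ is essential. Here $u$ may be empty.*

*Proof* (i) Choose minimizers with $\|z^1-z^0\|_1$ minimal. No other point of $\mathrm{ret}(z^0,z^1)$ can replace either of them. Now translate $G$.

(ii) Use the function $G(x+t,z+r)$.

(iii) Let $F$ be a witness for $d=(u,t)$. Regard $G$ as a function of $(x,z)$, where $x$ has the dimension of $d$. Since $d\ne0$, we can add an affine function of $x$ so that $G(0,0)=G(d,r)=0$. For a large integer $M$, the function $MF(x)+G(x,z)$ is positive at all points of $\mathrm{ret}(0,(d,r))$ with $x\notin\{0,d\}$. For $x\in\{0,d\}$ it equals $G$, so it is positive except at $(0,0)$ and $(d,r)$. □

Call an essential vector *proper* if it is not of the form $\pm e^i$. Its *range* is the smallest interval containing all its entries.

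**Lemma 3.2** *Let $\mathcal C$ be admissible and let $d$ be proper. Then $(d,t)$ is essential for every vector $t$, of any length, whose entries lie in the range of $d$.*

*Proof* We append one entry at a time. By Lemma 3.1(iii), it suffices to show that an integer $j$ between $0$ and $d_i$ is a response to $d$. Under (B), take $G(x,z)=|z-x_i|$.

Under (A), let $F$ be a witness for $d$. Convexity along the axes shows that $d$ has at least two nonzero entries. Let $G(x,z)$ be the value of $F$ at the point obtained from $x$ by replacing $x_i$ with $z$. On $\mathrm{ret}(0,d_i)$ both $G(0,\cdot)$ and $G(d,\cdot)$ are nonnegative. The first vanishes only at $0$ and the second only at $d_i$. Being convex, the second decreases strictly on the way from $0$ to $d_i$. So their only minimizers on $\mathrm{ret}(0,j)$ are $0$ and $j$. □

The following lemma is the main step.

**Lemma 3.3** *Let $\mathcal C$ be admissible, let $I$ be an interval, and suppose that $f\in\mathcal C_m$ is not $I$-convex. Then some $t\in I^m$ has a response with at most $m$ entries, one of which lies outside $I$.*

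*Proof* *(Case A)* Inequality (2.2) fails for some $x,t,i,\sigma$. After a translation and the addition of a linear function, we have $x=0$ and
$$f(t+\sigma e^i)-f(t)<0<f(\sigma e^i)-f(0).$$
Note that $\sigma t_i\ge0$, since $t_i+\sigma\notin I$. Let $G(x,z)$ be the value of $f$ at $x$ with $x_i$ replaced by $z$, and let $z$ run from $0$ to $t_i+\sigma$. The convex function $G(0,\cdot)$ increases strictly in the first step, hence in every step. The convex function $G(t,\cdot)$ decreases strictly in the last step, hence in every step. So $t_i+\sigma$ is a response to $t$.

*(Case B)* After a translation, there are $s,t$ with $t=\pi_I(t+s)$ and
$$f(0)+f(t+s)<f(t)+f(s).\tag{3.1}$$
The left side is finite. Put $Q=\mathrm{ret}(0,s)$ and $\ell(z)=\sum_i\operatorname{sign}(s_i)z_i$. For real $\theta$ define
$$V_0(\theta)=\min_{a\in Q}\{f(a)+\theta\ell(a)\},\qquad V_1(\theta)=\min_{b\in Q}\{f(t+b)+\theta\ell(b)\}.$$
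Both functions are finite, concave and piecewise linear. On $Q$, the function $\ell$ has its only minimum at $0$ and its only maximum at $s$. Therefore, with infinite limits allowed,
$$\lim_{\theta\to-\infty}(V_1-V_0)=f(t+s)-f(s),\qquad \lim_{\theta\to+\infty}(V_1-V_0)=f(t)-f(0).$$
By (3.1), the second limit is larger. So there is a $\theta$ at which both functions are differentiable and $V_1'(\theta)>V_0'(\theta)$. For this $\theta$, all minimizers $a$ and $b$ satisfy
$$\ell(b)=V_1'(\theta)>V_0'(\theta)=\ell(a).$$

For a positive integer $M$, the function
$$G(x,z)=f(z)+\theta\ell(z)+M\sum_{i=1}^m\big(|z_i-x_i|+|z_i-x_i-s_i|\big)$$
belongs to $\mathcal C_{2m}$. The last sum takes its least value exactly when $z-x\in Q$. Fix a rectangle $Y$ containing $Q$ and $t+Q$. For large $M$, the minimizers on $Y$ of $G(0,\cdot)$ are the above points $a$, and those of $G(t,\cdot)$ are the points $t+b$.

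By Lemma 3.1(i), some $r=t+b-a$ is a response to $t$. Since $\ell(b-a)>0$, there is an $i$ with $s_i(b_i-a_i)>0$. As $t_i$ is the endpoint of $I$ in the direction of $s_i$, we get $r_i\notin I$. □

### 3.2 The classification

**Theorem 3.1** *Let $\mathcal C$ be an admissible class. Either all its members are real valued separable convex functions and $\mathcal E_n=\{\pm e^1,\dots,\pm e^n\}$, or there is a unique standard interval $I$, called the type of $\mathcal C$, such that:*

*(i) every member of $\mathcal C$ is $I$-convex;*

*(ii) $\mathcal E_n\subseteq I^n\cup(-I)^n$ for all $n$;*

*(iii) for every finite interval $J\subseteq I$ there are $n_0$ and $u\in\mathbb Z^{n_0}$ with $\{u\}\times J^{\,n-n_0}\subseteq\mathcal E_n$ for all $n\ge n_0$.*

*The type is the smallest standard interval satisfying (i). For every standard $I$, the class $\mathcal K(I)$ is the largest admissible class of type $I$.*

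*Proof* Suppose first that there is no proper vector. Then (B) fails, because $|x_1-x_2|$ is a witness for $(1,1)$. So (A) holds. Consider a member on a unit square parallel to two axes. If its sums over the two diagonals differed, a translation and an affine correction would make it a witness for $e^i+e^j$ or $e^i-e^j$. Hence all mixed second differences vanish and all members are separable. The vectors $\pm e^i$ are essential, with witness $0$.

Suppose now that a proper vector exists. Let $k=\sup_n\rho(n)$, possibly infinite. If some essential vector has entries of both signs, put $I=[-k,k]$. Otherwise put $I=[0,k]$. For $k=\infty$ these mean $\mathbb Z$ and $[0,\infty)$. Then (ii) holds by definition.

To prove (iii), let $1\le l\le k$ be finite. There is a proper vector $d$ with an entry at least $l$. If $I=[0,k]$, apply Lemma 3.2 to $u=d$.

If $I=[-k,k]$, let $w$ be essential with entries of both signs. By Lemma 3.2, the vectors $(1,d)$ and $(w,1,-1)$ are essential. A witness for $(1,d)$ shows that $d$ is a response to $1$. By Lemma 3.1(ii) and (iii), the vector
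$$u=(w,1,-1,d,-d)$$
is essential. Its range contains $[-l,l]$, so Lemma 3.2 gives (iii). In both cases $u$ has a positive entry.

To prove (i), suppose that some member is not $I$-convex. Lemma 3.3 gives $t\in I^m$ and a response $r$ with an entry outside $I$. As just shown, $(u,t)$ is essential for some $u$ with a positive entry. Then $(u,t,r)$ is essential. It has either an entry of absolute value greater than $k$, or entries of both signs when $I=[0,k]$. This contradicts the definition of $I$.

Finally, if a standard interval $I'$ satisfies (ii), then (iii) for $I$ gives $I\subseteq I'$. This proves uniqueness. By Proposition 3.2, property (i) for $I'$ implies (ii) for $I'$, which proves minimality. The same proposition shows that $\mathcal K(I)$ has type $I$. □

**Corollary 3.1** *For an admissible class the following are equivalent:*

*(a) it has test sets of size $2^{O(n)}$;*

*(b) its radius is bounded;*

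*(c) there is a $k$ such that the $k$-splitting of every member is DDM-convex.*

*In this case $|\mathcal E_n|=2n$ or $|\mathcal E_n|=\Theta(|I|^n)$, where $I$ is the type. Otherwise $|\mathcal E_n|^{1/n}\to\infty$. The class has test sets of size $o(3^n)$ if and only if all its members are L$^\natural$-convex.*

*Proof* Separable convex functions are $I$-convex for every $I$, so that case is clear. Otherwise Theorem 3.1 gives $|J|^{n-n_0}\le|\mathcal E_n|\le2|I|^n$ for every finite $J\subseteq I$. So (a) and (b) both say that $I$ is finite. By Theorem 2.2, (2.3) and the minimality of the type, so does (c). A bound $o(3^n)$ holds exactly when $I=[0,1]$. □

**Corollary 3.2** *Let $\nu\ge1$ be an integer. Among the admissible classes in which optimality within distance $\nu$ implies global optimality on every rectangle, the maximal ones are exactly the classes $\mathcal K([-k,k])$ with $\nu/2<k\le\nu$. Every other such class is contained in one of them.*

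*Proof* By Proposition 3.1, Theorem 3.1 and (2.3), such a class lies in $\mathcal K([-k,k])$ for some $k\le\nu$. We may replace $k$ by a multiple of it in $(\nu/2,\nu]$. The listed classes have the required property by Proposition 3.2. None contains another, by Example 2.1. □

**Remark 3.1** Every type occurs among restrictions of convex functions, hence inside the class of [1]. By Example 2.1, $f_k$ generates a class of type $[0,k]$, and all the $f_k$ together generate one of type $[0,\infty)$. Adding the generator $|x_1+x_2|$ gives the types $[-k,k]$ and $\mathbb Z$.

Admissibility cannot simply be dropped. The class generated by $(-1)^{x_1}$ has $\mathcal E_n=\{\pm e^i,\pm2e^i:1\le i\le n\}$, which is not in the list.

### 3.3 Classes of unbounded radius

For an admissible class, Lemma 3.2 gives
$$\rho(\lfloor n/2\rfloor)^{n/2}\le|\mathcal E_n|\le(2\rho(n)+1)^n,\tag{3.2}$$
so it is enough to study the radius. Write $I_k=[0,k]$ if the type is $[0,\infty)$, and $I_k=[-k,k]$ if the type is $\mathbb Z$.

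**Theorem 3.2** *Let $\mathcal C$ be admissible and generated by functions of at most $m$ variables. If its radius is unbounded, then $\rho(n)\ge n/(4m)-O(1)$.*

*Proof* Let $u$ be proper with range containing $I_k$. Such a vector exists for $k=1$ by Theorem 3.1. Some generator is not $I_k$-convex, since otherwise Proposition 3.2 would bound the radius. Take $t$ and $r$ from Lemma 3.3 for this generator. By Lemmas 3.1 and 3.2, the vector
$$(u,t,r)\ \text{ for type }[0,\infty),\qquad (u,t,-t,r,-r)\ \text{ for type }\mathbb Z\tag{3.3}$$
is essential. In the first case it has no negative entry. So in both cases its range contains $I_{k+1}$, and it has at most $4m$ more entries than $u$. The result follows by induction. □

We now consider generators of the form
$$g(x)=\max_j\ell_j(x),\qquad \ell_j(x)=a_j\cdot x+b_j,\qquad a_j\in\mathbb Q^m,\tag{3.4}$$
with finitely many pieces $\ell_j$. The class they generate satisfies (A).

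**Definition 3.4** A *ridge* of $g$ is a nonempty set $R=\{x\in\mathbb R^m:\ell_j(x)=\ell_{j'}(x)=g(x)\}$ with $a_j\ne a_{j'}$. Let $U(R)$ be the linear span of its recession cone. A *root* is a vector $\pm e^i$ or $\pm e^i\pm e^{i'}$ with $i\ne i'$. The ridge is *simple* if $U(R)^\perp$ is spanned by roots.

We will use the fact that a linear form which vanishes on the recession cone of a polyhedron is bounded on that polyhedron.

**Theorem 3.3** *Let $\mathcal C$ be generated by finitely many functions of the form (3.4).*

*(i) If all ridges of all generators are simple, then $\rho(n)$ is bounded or $\rho(n)=\Theta(n)$.*

*(ii) Otherwise $\rho(n)=2^{\Theta(n)}$.*

*Consequently $|\mathcal E_n|$ is $2n$, or $\Theta(b^n)$ for an integer $b\ge2$, or $2^{\Theta(n\log n)}$, or $2^{\Theta(n^2)}$.*

*Proof* The last sentence follows from (i), (ii), Corollary 3.1 and (3.2). For both upper bounds we use the following observation. A vector $d$ is not essential if there is $v\in\mathrm{ret}(0,d)\setminus\{0,d\}$ such that
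$$g(x)+g(x+d)\ge g(x+v)+g(x+d-v)\quad\text{for all }x\tag{3.5}$$
holds for every generator $g$, placed on any set of coordinates. Indeed, a witness would satisfy $0\ge F(v)+F(d-v)>0$.

*(Part (i))* By Theorem 3.2, it suffices to prove $\rho(n)=O(n)$. Let $P$ bound the number of ridges of a generator. Let $B\ge0$ bound $c\cdot(w-w')$ over all ridges $R$, all $w,w'\in R$ and all roots $c\in U(R)^\perp$. Put $L=PB+2$ and suppose that $\|d\|>nL$.

There is an $s\ge0$ such that each $|d_i|$ is at most $s$ or greater than $s+L$, and the second case occurs. Put $v_i=0$ in the first case and $v_i=\operatorname{sign}(d_i)$ in the second. Then $v\in\mathrm{ret}(0,d)\setminus\{0,d\}$. Checking the cases $c\cdot v=1$ and $c\cdot v=2$ shows that
$$c\cdot d\ge L\,(c\cdot v)\quad\text{for every root $c$ with }c\cdot v>0.\tag{3.6}$$

Suppose that (3.5) fails for some $g$ and $x$, and restrict all vectors to the coordinates of $g$. Choose $\lambda$, different from all the numbers $a_j\cdot v$, with
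$$g(x+d)-g(x+d-v)<\lambda<g(x+v)-g(x).\tag{3.7}$$
For real $\theta$ between $0$ and $1$, the function $\tau\mapsto g(x+\theta d+\tau v)-\lambda\tau$ is a maximum of affine functions with nonzero slopes. By (3.7), slopes of both signs occur. So it has a unique real minimizer $\tau(\theta)$, and (3.7) gives
$$\tau(0)<1,\qquad \tau(1)>-1.$$

The point $w(\theta)=x+\theta d+\tau(\theta)v$ is the only point of the line $x+\theta d+\mathbb Rv$ which lies on a ridge formed by pieces with $a_j\cdot v<\lambda<a_{j'}\cdot v$. For each such ridge, the values of $\theta$ whose line meets it form a closed convex set, and these sets cover all $\theta$ between $0$ and $1$. Hence there are $0=\theta_0<\dots<\theta_h=1$, with $h\le P$, such that $w(\theta_{i-1})$ and $w(\theta_i)$ lie on a common ridge $R$ of this kind.

The vector $a_j-a_{j'}$ is orthogonal to $U(R)$ but not to $v$, so $v\notin U(R)$. Since $R$ is simple, some root $c\in U(R)^\perp$ has $c\cdot v\ge1$. From $c\cdot(w(\theta_i)-w(\theta_{i-1}))\le B$ and (3.6) we obtain
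$$\tau(\theta_i)-\tau(\theta_{i-1})\le B-L(\theta_i-\theta_{i-1}).$$
Summing gives $\tau(1)-\tau(0)\le PB-L=-2$, a contradiction. So (3.5) holds and $\rho(n)\le nL$.

*(Part (ii), upper bound)* This follows the classical argument of [4, 13]. Let $\mathcal A\subset\mathbb Z^n$ consist of the vectors $\pm e^i$ and of all differences $a_j-a_{j'}$, multiplied by a common denominator and placed on any set of coordinates. Their Euclidean norms are at most a constant $H$ independent of $n$. The cone
$$\Gamma=\{z: a\cdot z\ge0\text{ for all }a\in\mathcal A\text{ with }a\cdot d\ge0\}$$
contains $d$ and lies in an orthant. By Cramer's rule and Hadamard's inequality, it is generated by nonzero integer vectors of norm at most $H^n$. If $\|d\|>nH^n$, Carathéodory's theorem gives such a vector $v\ne d$ with $d-v\in\Gamma$. In particular $v\in\mathrm{ret}(0,d)$.

Let $\ell_j$ be maximal at $x+v$ and $\ell_{j'}$ at $x+d-v$. If $(a_j-a_{j'})\cdot d\ge0$, then $(a_j-a_{j'})\cdot(d-v)\ge0$, and the right side of (3.5) is at most $\ell_j(x+d)+\ell_{j'}(x)$. Otherwise $(a_{j'}-a_j)\cdot v\ge0$, and it is at most $\ell_j(x)+\ell_{j'}(x+d)$. So (3.5) holds and $\rho(n)\le nH^n$.

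*(Part (ii), lower bound)* Let $R$ be a ridge which is not simple, formed by the pieces $\ell_j,\ell_{j'}$ of a generator $g$ of $m$ variables. Every subspace is spanned by its nonzero vectors of minimal support. So $U(R)^\perp$ contains such a vector $c$ which is not a multiple of a root. Divide it by a nonzero entry of least absolute value and renumber, so that
$$c\cdot x=x_1-\sum_{i\in S}\gamma_ix_i,\qquad 1\notin S,\quad |\gamma_i|\ge1,\quad \gamma:=\sum_{i\in S}|\gamma_i|>1 .$$
No nonzero vector of $U(R)^\perp$ is supported in $S$. Hence $U(R)$ projects onto $\mathbb R^S$.

The function $\hat g=g-(\ell_j+\ell_{j'})/2$ is nonnegative, its zero set is $R$, and its restriction to $\mathbb Z^m$ is in $\mathcal C$. Choose $\kappa$ such that the polyhedron $R'=\{\hat g\le\kappa\}$ contains all points within distance $1$ of $R$. It has the same recession cone as $R$, so $c\cdot x$ varies on $R'$ by at most a constant $B'$.

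Let $t\in\mathbb Z^S$. Since $U(R)\subseteq R-R$, there are two points of $R$ whose $S$-coordinates differ by $t$. Rounding them down gives two integer points of $R'$ with the same property. For each of them, keep the $S$-coordinates fixed and minimize $\hat g$ over the other coordinates, in a common rectangle containing those of both points. All minimizers lie in $R'$. So Lemma 3.1(i) gives a response $r$ to $t$ with
$$\Big|r_1-\sum_{i\in S}\gamma_it_i\Big|\le B'.\tag{3.8}$$
In particular, the vector $t^{(k)}=(k\operatorname{sign}\gamma_i)_{i\in S}$ has a response with $r_1\ge\gamma k-B'$.

The radius is unbounded. Otherwise $\mathcal C\subseteq\mathcal K([-k,k])$ for arbitrarily large $k$. For that larger class $t^{(k)}$ is essential, hence so is $(t^{(k)},r)$, and this contradicts Proposition 3.2 when $\gamma k-B'>k$.

If the type is $[0,\infty)$, then all $\gamma_i$ are positive. Indeed, if $\gamma_i<0$, then (3.8) with $t=ke^i$ and $k$ large would give an essential vector with entries of both signs. So for either type the entries of $t^{(k)}$ lie in $I_k$.

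Start from a proper vector whose range contains $I_k$, with $k\ge2B'/(\gamma-1)$. Construction (3.3) with $t=t^{(k)}$ adds at most $2m$ entries and multiplies $k$ by at least $(1+\gamma)/2$. Repeating it gives $\rho(n)\ge2^{\Omega(n)}$. □

All three rates of growth occur.

**Example 3.1** The generator $|x_1-x_2|$ gives radius $1$. The generator $\max\{0,2x_1-x_2\}$ gives exponential radius. Finally, put $s=x_1-x_2$ and
$$g(x)=\max\{s-x_3,\ x_3-s,\ s+x_3-2,\ -s-x_3\}.$$
The spaces $U(R)$ are $\{s=0\}$, $\{x_3=0\}$ and their intersection, so all ridges are simple. The function is nonnegative, vanishes at $0$ and at $(k+1,k,1)$, and equals $1$ at $(k,k,1)$. So it is not $[-k,k]$-convex for any $k$, and $\rho(n)=\Theta(n)$.

## 4 Interval convexity in a fleet mix problem

### 4.1 Minimization

Theorem 2.2 lets us transfer known algorithms to all the classes of finite type.

**Theorem 4.1** *Let $f$ be $[-k,k]$-convex on $\mathbb Z^n$, with a domain of diameter at most $N$, $N\ge2$, and let a point of the domain be given. Then $f$ can be minimized with $O(kn(2k+1)^n\log N)$ evaluations. If $f$ is $[0,k]$-convex and its domain is a product of subsets of $\mathbb Z$, then a number of evaluations and arithmetic operations polynomial in $n$, $k$ and $\log N$ suffices.*

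*Proof* The $k$-splitting of $f$ is DDM-convex. The scaling algorithm of [15, Section 8] minimizes it by $O(kn\log N)$ minimizations over sets $\eta(x)+\alpha\{-1,0,1\}^{kn}$, where $f(x)$ is finite and $\alpha$ is a positive integer.

Each entry of $\eta(b)-\eta(a)$ is $\lfloor(b-a)/k\rfloor$ or $\lceil(b-a)/k\rceil$. So such a set corresponds to $x+[-k,k]^n$ if $\alpha=1$, and to $x+\alpha k\{-1,0,1\}^n$ if $\alpha\ge2$. This proves the first claim.

In the second case $f$ is submodular by (2.3). Each of these sets meets the domain in a product of $n$ chains with at most $2k+1$ elements, which can be found by varying one coordinate of $x$ at a time. Such a product is a ring family on at most $2kn$ elements, and submodular minimization on it is strongly polynomial [14]. □

**Remark 4.1** If a class satisfying (A) has type $[-k,k]$ or $\mathbb Z$, then some member is not submodular. On some unit square it equals a positive multiple of $x_1x_2$ plus an affine function. As in [3], sums of copies of it then express the maximum cut problem.

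### 4.2 A model with batch costs and linked days

In the model of [1], the internal staff is constant and external work is paid per call. Once the staff is fixed, the days can be treated separately. We now let the staff vary, pay external technicians by the whole day, and charge for changes between consecutive days.

An internal technician handles $\beta$ calls a day at cost $p$, and an external one up to $\delta$ calls at cost $c$. Here $\beta$ and $\delta$ are positive integers. On day $i=1,\dots,T$ there are $M_i$ calls. The variables are the internal capacity $y_i\in\beta\mathbb Z$ and the number $z_i\in\mathbb Z$ of calls given to external technicians, with $0\le y_i,z_i\le N$. The cost is
$$\sum_{i=1}^T\Big(\frac p\beta\,y_i+c\Big\lceil\frac{z_i}{\delta}\Big\rceil+\psi_i(M_i-y_i-z_i)\Big)+\sum_{i=1}^{T-1}\big(\chi(y_{i+1}-y_i)+\omega(z_{i+1}-z_i)\big),\tag{4.1}$$
where the penalties $\psi_i$ and the adjustment costs $\chi,\omega$ are real valued convex functions.

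**Theorem 4.2** *Let $k$ be the least common multiple of $\beta$ and $\delta$. A feasible plan is optimal for (4.1) if and only if no feasible move $\pm(a,-b)$ with $a,b\in[0,k]^T$ improves it. An optimal plan can be found with a number of evaluations and arithmetic operations polynomial in $T$, $k$ and $\log N$.*

*Proof* Use the variables $y_i$ and $w_i=-z_i$. The terms $\psi_i,\chi,\omega$ become convex functions of a difference of two variables. They and the bounds are $[0,k]$-convex by Remark 2.1.

Give the first term the value $+\infty$ outside $\beta\mathbb Z$. Each remaining term is then a function $h$ of one variable with $h(x+k)=h(x)+\text{const}$. In one variable the step $t$ in (2.1) is $0$, $y-x$ or $k$, so $h$ satisfies (2.1) with equality.

Thus the cost is $[0,k]$-convex, and its domain is a product containing $0$. The claims follow from Propositions 3.1 and 3.2 and Theorem 4.1. □
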